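\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\baselineskip=16pt

\title[Risk-sensitive ergodic games without blanket stability]
{Nash equilibria of risk-sensitive ergodic continuous-time stochastic games without blanket stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$-player risk-sensitive ergodic games for irreducible, non-explosive continuous time Markov chains on a denumerable state space, with possibly unbounded transition and cost rates. Earlier existence theorems ask for stability under all action profiles. For near-monotone costs, we prove that a stationary Nash equilibrium exists if each player can enforce a Lyapunov inequality alone and her Lyapunov function satisfies a transversality condition. Other profiles may make the chain transient. Transversality cannot be omitted: we construct a game that satisfies all hypotheses of the existence theorem of Ghosh, Golui, Pal and Pradhan (arXiv:2106.00255, unbounded cost case) and has no stationary equilibrium. We then show that those hypotheses do give an exact equilibrium in strategies depending on the history of the states. The same holds with no Lyapunov function if all stationary profiles are recurrent, the costs are near-monotone, and the jump rates under different actions are locally comparable. Without comparability, even $\varepsilon$-equilibria can fail to exist.

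\vspace{2mm}
\noindent{\bf Keywords:} Nonzero-sum game, risk-sensitive ergodic cost, near-monotone cost, stabilizability, excessive measure, principal eigenvalue, Nash equilibrium.
\end{abstract}

\maketitle

\section{INTRODUCTION}

This paper concerns nonzero-sum games in which the players control a continuous time Markov chain on a denumerable state space. Each player minimizes the growth rate of the expected exponential of her accumulated cost. With a single controller the problem has two standard settings; see the survey \cite{BB}. In the first, a Lyapunov inequality holds under all actions. This is called blanket stability. In the second, the running cost is near-monotone, so that unstable behaviour is expensive \cite{BM}, \cite{KP}, \cite{BP}.

For nonzero-sum games, the results known to us assume stability under all profiles. In discrete time, Basu and Ghosh \cite{BG} assume geometric ergodicity and small costs. Further results on countable spaces, including unbounded costs, are due to Wei and Chen \cite{WC1}, \cite{WC2}. Additive games on Polish spaces are treated in \cite{BPPS}, and diffusions in \cite{GKPP}. For continuous time chains, Ghosh, Kumar and Pal \cite{GKP} use a Lyapunov condition and small costs. The work closest to ours is that of Ghosh, Golui, Pal and Pradhan \cite{GGPP}, who allow unbounded rates. Their Theorem 3.2 asserts that a stationary Nash equilibrium exists under blanket stability, provided that one state can jump directly to every other state. (All references to \cite{GGPP} are to its arXiv version.)

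We assume throughout that the data are continuous in the actions and that the chain is irreducible and non-explosive. No state needs to jump to all the others. Our contributions are as follows.
\begin{enumerate}[(a)]
\item A stationary Nash equilibrium exists if each player can enforce her own Lyapunov inequality against the others, her Lyapunov function satisfies a transversality condition, and either her cost is near-monotone or she has a blanket Lyapunov function (Theorem \ref{T1}). This contains the bounded cost case of \cite[Theorem 3.2]{GGPP}. It contains the unbounded cost case when the drift exceeds the costs by a factor $p>1$. It also covers birth and death games that are transient when nobody acts (Proposition \ref{P2}).
\item The unbounded cost case of \cite[Theorem 3.2]{GGPP} is false as stated (Proposition \ref{P3}). So an additional hypothesis, such as transversality, is needed for stationary equilibria.
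\item Under the hypotheses of \cite{GGPP} there is nevertheless an exact Nash equilibrium in history dependent strategies. This remains true without any Lyapunov function if every stationary profile is recurrent, the costs are near-monotone and the rates are locally comparable (Theorem \ref{T2}). The last condition holds whenever each state has finitely many successors. The players observe only the states, so deviations cannot be seen directly.
\item Without local comparability, a recurrent game with bounded near-monotone costs may have no $\varepsilon$-equilibrium for small $\varepsilon$, even in history dependent strategies (Proposition \ref{P4}).
\end{enumerate}
We deal with existence only, and do not extend the characterization of stationary equilibria in \cite[Theorem 3.3]{GGPP}.

Several tools are borrowed. Exhaustion by Dirichlet eigenvalue problems comes from \cite{B}, \cite{BP}, and the relation between growth rates and subinvariant vectors goes back to Kingman \cite{K}. Occupation measures were used for risk-neutral games in \cite{BoG}. The role of semicontinuity of the best response value is familiar from discontinuous games \cite{R}.

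Section 2 contains the model and the assumptions. The two existence theorems are proved in Section 3. Section 4 gives the application and the two counterexamples.

\section{The game model}

The game is specified by
\[
\{S,\ (U_k(i),\,i\in S),\ \pi_{ij}(u),\ c_k(i,u),\ k=1,\dots,N\},
\]
with the following components.
\begin{itemize}
\item The state space $S$ is denumerable, and we identify it with $\{0,1,2,\dots\}$.
\item The action set $U_k(i)$ of player $k$ in state $i$ is a nonempty compact metric space. We put $U(i)=\prod_kU_k(i)$.
\item For $u\in U(i)$ the transition rates satisfy $\pi_{ij}(u)\ge0$ for $j\ne i$ and $\sum_j\pi_{ij}(u)=0$. Also $\bar\pi_i:=\sup_u[-\pi_{ii}(u)]<\infty$.
\item The running cost of player $k$ is $c_k(i,u)\ge0$.
\end{itemize}
Let $V_k(i)$ be the set of probability measures on $U_k(i)$, with the weak topology. Rates and costs are extended to $\prod_kV_k(i)$ by integrating against the product measure. We denote by $Y(t)$ the canonical jump process, constructed as in \cite[Section 2]{GGPP}, and by $T_1<T_2<\cdots$ its jump times, with $T_0=0$.

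\begin{definition}
An admissible strategy of player $k$ is a process $\sigma_k(t)\in V_k(Y(t-))$ that is predictable for the natural filtration of $Y$. It is stationary if $\sigma_k(t)=v_k(Y(t-))$ for some $v_k\in\cS_k:=\prod_iV_k(i)$.
\end{definition}

The set of admissible strategies is $\cA_k$. The spaces $\cS=\prod_k\cS_k$ and $\cS_{-k}=\prod_{l\ne k}\cS_l$ are compact and metrizable in the product topology. A profile $\sigma$ and an initial state $i$ determine a law $P_i^\sigma$, with expectation $E_i^\sigma$. The next assumption is in force throughout.

\begin{assumption}\label{A1}
\begin{enumerate}[(i)]
\item The functions $\pi_{ij}(\cdot)$ and $c_k(i,\cdot)$ are continuous on $U(i)$ for all $i,j,k$.
\item The process $Y$ is non-explosive under every admissible profile and irreducible under every stationary profile.
\end{enumerate}
\end{assumption}

Put $C_k(t)=\int_0^tc_k(Y(s),\sigma(s))\,ds$. Player $k$ minimizes
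\[
J_k(i,\sigma)=\limsup_{T\to\infty}\frac1T\ln E_i^\sigma\big[e^{C_k(T)}\big]\in[0,\infty].
\]
For $v\in\cS$ we have $E_i^v[e^{C_k(T+1)}]\ge P_i^v(Y(1)=j)E_j^v[e^{C_k(T)}]$. Hence $J_k(i,v)$ does not depend on $i$, and we write $J_k(v)$.

\begin{definition}
An admissible profile $\sigma^*$ is an $\varepsilon$-Nash equilibrium if
\[
J_k(i,\sigma^*)\le J_k(i,\sigma_k,\sigma^*_{-k})+\varepsilon\quad\text{for all }k,\ \sigma_k\in\cA_k,\ i\in S.
\]
For $\varepsilon=0$ it is called a Nash equilibrium.
\end{definition}

We use the following notation.
\begin{itemize}
\item $\cD_n=\{0,\dots,n\}$, and $\tau_n$ is the first exit time from $\cD_n$.
\item For $f\ge0$ and a pure or mixed action profile $\nu$ at $i$,
\[
\cL_k^\nu f(i)=\sum_j\pi_{ij}(\nu)f(j)+c_k(i,\nu)f(i).
\]
For $v\in\cS$, $\cL_k^vf(i)$ means $\cL_k^{v(i)}f(i)$.
\item $Z_k^\rho(t)=e^{C_k(t)-\rho t}$.
\item $\rho_k^*(w)=\inf_{v_k\in\cS_k}J_k(v_k,w)$ for $w\in\cS_{-k}$. Its infimum and supremum over $w$ are $\underline\rho_k$ and $\bar\rho_k$.
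\item $c_k^\infty=\liminf_{i\to\infty}\min_uc_k(i,u)$. The cost $c_k$ is norm-like if $c_k^\infty=\infty$.
\end{itemize}
For $f\ge0$, Dynkin's formula reads
\begin{equation}\label{dynkin}
E_i^\sigma\big[Z_k^\rho(t\wedge\tau_n)f(Y(t\wedge\tau_n))\big]
=f(i)+E_i^\sigma\int_0^{t\wedge\tau_n}Z_k^\rho(s)\,(\cL_k^{\sigma(s)}f-\rho f)(Y(s))\,ds .
\end{equation}
If $\cL_k^{\sigma(s)}f\le\rho f$ along the play, Fatou's lemma shows that $Z_k^\rho(t)f(Y(t))$ is a supermartingale. If moreover $f\ge1$, then
\begin{equation}\label{super}
E_i^\sigma\big[e^{C_k(t)}\big]\le f(i)e^{\rho t}.
\end{equation}

Each player will satisfy one of the following two conditions. Different players may satisfy different ones.
\begin{itemize}
\item[$(\mathrm M_k)$] (Near-monotone cost.) Either $c_k^\infty=\infty$ or $c_k^\infty>\bar\rho_k$.
\item[$(\mathrm L_k)$] (Blanket Lyapunov function.) There are $\hat W:S\to[1,\infty)$, a finite set $\cK$ and $C\geq 0$ with $\cL_k^u\hat W(i)\le CI_{\cK}(i)$ for all $i\in S$ and $u\in U(i)$.
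\end{itemize}
For stationary equilibria we use the next assumption.

\begin{assumption}\label{A2}
For each $k$, either $(\mathrm M_k)$ or $(\mathrm L_k)$ holds. In addition, there are $W_k:S\to[1,\infty)$, a finite set $\cK_k$ and a real number $\beta_k\le\underline\rho_k$ (for instance $\beta_k=0$) with the following properties.
\begin{enumerate}[(i)]
\item For each $i$, the sum $\sum_j\pi_{ij}(u)W_k(j)$ is finite and continuous in $u$.
\item (Unilateral stabilizability.) For every $i\notin\cK_k$ and every $\nu\in\prod_{l\ne k}V_l(i)$ there is $u_k\in U_k(i)$ with $\cL_k^{u_k,\nu}W_k(i)\le\beta_kW_k(i)$.
\item (Transversality.) If $v\in\cS$, $J_k(v)<\rho<\infty$ and $i\in S$, then
\[
\inf_{t>0,\ n\ge i}E_i^v\big[Z_k^\rho(t\wedge\tau_n)W_k(Y(t\wedge\tau_n))\big]=0 .
\]
\end{enumerate}
\end{assumption}

Part (iii) places no restriction on profiles of infinite cost. Sufficient conditions for it are given in Propositions \ref{P1} and \ref{P2}.

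We call the rates \emph{locally comparable} if for each $i$ there are $\kappa_i<\infty$ and a finite set $F_i$ such that $\pi_{ij}(u)\le\kappa_i\pi_{ij}(u')$ for all $j\notin F_i$ and $u,u'\in U(i)$. For equilibria in admissible strategies, Assumption \ref{A2} is replaced by the following one.

\begin{assumption}\label{A3}
The process $Y$ is recurrent under every stationary profile. For each $k$, either $(\mathrm L_k)$ holds, or $(\mathrm M_k)$ holds and the rates are locally comparable.
\end{assumption}

\begin{remark}\label{R1}
Besides irreducibility and Assumption \ref{A1}(i), the hypotheses of \cite{GGPP} are the following.
\begin{itemize}
\item[(G1)] There is $\tilde W\ge1$ with $\sum_j\pi_{ij}(u)\tilde W(j)\le C_1\tilde W(i)+C_2$ and $\bar\pi_i\le C_3\tilde W(i)$.
\item[(G2)] There are $W\ge1$ and a finite set $\cK$ with $\sum_j\pi_{ij}(u)W(j)\le C_4I_{\cK}(i)-\ell(i)W(i)$ for all $i,u$. Here either (a) $\ell$ is a constant larger than every $\|c_k\|_\infty$, or (b) $\ell\ge0$, and both $\ell(i)$ and $\ell(i)-\max_uc_k(i,u)$ tend to infinity.
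\item[(G3)] The sums in (G2) are continuous in $u$, and some state $i_0$ has $\pi_{i_0j}(u)>0$ for all $j\ne i_0$ and all $u$.
\end{itemize}
Condition (G1) is a standard criterion for non-explosion, and (G2) then gives recurrence and $(\mathrm L_k)$. Thus these hypotheses imply Assumptions \ref{A1} and \ref{A3}.
\end{remark}

We now outline the two constructions. The argument in \cite{GGPP} applies a fixed point theorem to minimizing selectors of the Hamilton--Jacobi--Bellman (HJB) equations. It needs the eigenpairs to depend continuously on the opponents' strategies. For stationary equilibria we use instead the adjoint inequalities, which are linear in a measure on states and actions. These only need a good reply to remain available when the opponents change their strategies slightly. For admissible equilibria we solve the coupled HJB equations on each $\cD_n$ and let $n\to\infty$. The limit profile has low costs but need not be an equilibrium. We correct it by playing the $n$-th solution for a long time on an event of very small probability.

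\section{Principal Eigenvalues and Existence of Nash Equilibrium}

For $v\in\cS$ let $A_{k,n}(v)$ be the matrix with entries $\pi_{ij}(v(i))+c_k(i,v(i))\delta_{ij}$, $i,j\in\cD_n$. The Feynman--Kac formula gives
\begin{equation}\label{FK}
e^{tA_{k,n}(v)}f(i)=E_i^v\big[e^{C_k(t)}f(Y(t));\,t<\tau_n\big].
\end{equation}
Let $\lambda_{k,n}(v)$ be the Perron eigenvalue of this matrix, that is, its eigenvalue of largest real part. It is continuous in $v$ and nondecreasing in $n$. Hence
\[
\lambda_k(v):=\sup_n\lambda_{k,n}(v)
\]
is lower semicontinuous on $\cS$. By \eqref{FK}, $\lambda_k(v)\le J_k(v)$. Also $\lambda_k(v)\le\rho$ whenever $\cL_k^v\phi\le\rho\phi$ for some $\phi>0$.

\begin{lemma}\label{L1}
Let $v\in\cS$.
\begin{enumerate}
\item For every $\rho>\lambda_k(v)$ there is $\phi:S\to(0,\infty)$ with $\cL_k^v\phi\le\rho\phi$.
\item If $Y$ is recurrent under $v$, then $\lambda_k(v)\ge0$.
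\item Suppose that $(\mathrm L_k)$ holds, or that $Y$ is recurrent under $v$ and $c_k^\infty>\lambda_k(v)$. Then for every $\rho>\lambda_k(v)\vee0$ there is $h\ge1$ with $\cL_k^vh\le\rho h$. In particular $J_k(v)\le\lambda_k(v)\vee0$. If $(\mathrm L_k)$ holds or the rates are locally comparable, $h$ can be chosen so that
\begin{equation}\label{hint}
\sup_{u\in U(i)}\sum_{j\ne i}\pi_{ij}(u)h(j)<\infty\quad\text{for all }i\in S.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Normalize the positive vector $(\rho-A_{k,n}(v))^{-1}\mathbf 1$ to equal $1$ at state $0$, and call it $\phi_n$. Then $A_{k,n}(v)\phi_n\le\rho\phi_n$. In particular $\pi_{ij}(v(i))\phi_n(j)\le(\rho+\bar\pi_i)\phi_n(i)$ for distinct $i,j\in\cD_n$. Apply this along fixed paths from $0$ to $j$ and from $j$ to $0$. It shows that $\phi_n(j)$ stays bounded away from $0$ and $\infty$ as $n\to\infty$. By Fatou's lemma, a pointwise subsequential limit is the required $\phi$.

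(2) Otherwise (1), with $\rho<0$, gives $\phi>0$ with $\sum_j\pi_{ij}(v(i))\phi(j)<0$ for all $i$. This is impossible, because positive superharmonic functions of an irreducible recurrent chain are constant.

(3) Choose $\rho'$ with $\lambda_k(v)\vee0<\rho'<\rho$, and $\phi>0$ with $\cL_k^v\phi\le\rho'\phi$.

Suppose $(\mathrm L_k)$ holds. Take $\kappa>0$ with $\phi\le\kappa\hat W$ on $\cK$, and put $f=\phi\wedge\kappa\hat W$. Where $f=\phi$ we have $\cL_k^vf\le\cL_k^v\phi\le\rho'f$. The other states lie outside $\cK$, and there $\cL_k^vf\le\kappa\cL_k^v\hat W\le0$. Thus $h=Mf+\hat W$ satisfies
\[
\cL_k^vh-\rho h\le-M(\rho-\rho')f+CI_{\cK}\le0
\]
for large $M$. Since $h\le(M\kappa+1)\hat W$, \eqref{hint} holds.

In the second case take also $\rho'<c_k^\infty$, and a nonempty finite set $\cK$ outside which $c_k\ge\rho'$. Then $\phi(Y(t))$ is a supermartingale until $Y$ enters $\cK$, and $Y$ enters $\cK$ almost surely. So $\phi\ge\min_{\cK}\phi$, and we put $h=\phi/\min_{\cK}\phi$. Local comparability gives $\pi_{ij}(u)\le\kappa_i\pi_{ij}(v(i))$ for $j\notin F_i$, and hence \eqref{hint}.

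In both cases the bound on $J_k(v)$ follows from \eqref{super}.
\end{proof}

The next lemma does not assume recurrence.

\begin{lemma}\label{L2}
Suppose that $(\mathrm M_k)$ or $(\mathrm L_k)$ holds. Let $v^n\to v$ in $\cS$, and let $r\le\bar\rho_k$ be a finite number with $\limsup_nJ_k(v^n)\le r$. Then $J_k(v)\le r$.
\end{lemma}

\begin{proof}
We have $r\ge0$ and $\lambda_k(v)\le\liminf_n\lambda_k(v^n)\le r$. Under $(\mathrm L_k)$ the claim follows from Lemma \ref{L1}(3).

Under $(\mathrm M_k)$, take $\rho\in(r,c_k^\infty)$ and a nonempty finite set $\cK$ outside which $c_k\ge\rho$. For large $n$ we have $J_k(v^n)<\rho$. On the other hand,
\begin{equation}\label{hit}
E_i^{v^n}\big[e^{C_k(t)}\big]\ge e^{\rho t}P_i^{v^n}(Y\text{ never enters }\cK).
\end{equation}
So under $v^n$ the process enters $\cK$ almost surely from every state. Take $\phi_n>0$ with $\cL_k^{v^n}\phi_n\le\rho\phi_n$. As in the previous proof, $\phi_n$ attains its minimum in $\cK$. Normalize this minimum to $1$.

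Along a subsequence, $\phi_n$ converges pointwise to some $\phi:S\to[1,\infty]$ that equals $1$ at a point of $\cK$. Whenever $\phi(i)<\infty$, Fatou's lemma gives $\cL_k^v\phi(i)\le\rho\phi(i)$, so $\phi$ is finite at every successor of $i$ under $v$. By irreducibility $\phi$ is finite everywhere. Now \eqref{super} gives $J_k(v)\le\rho$. Let $\rho\downarrow r$.
\end{proof}

\subsection{Nash equilibria in stationary strategies}

Fix $k$. Let $m=(m_i)_{i\in S}$, where $m_i$ is a finite measure on $U_k(i)$ of mass $|m_i|$, and put $\|m\|=\sum_i|m_i|$. For $\rho>0$ and $w\in\cS_{-k}$, we call $m$ \emph{$(\rho,w)$-excessive} if for every $j\in S$
\begin{equation}\label{exc}
\sum_{i\ne j}\int\pi_{ij}(u_k,w(i))\,m_i(du_k)
\le\int\big[\rho-\pi_{jj}(u_k,w(j))-c_k(j,u_k,w(j))\big]\,m_j(du_k).
\end{equation}
This condition is linear in $m$, and it is preserved when $\rho$ increases.

\begin{lemma}\label{L3}
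Let $\rho>0$ and $w\in\cS_{-k}$.
\begin{enumerate}
\item Let $m$ be $(\rho,w)$-excessive with $0<\|m\|<\infty$. If $v_k\in\cS_k$ satisfies $m_i=|m_i|v_k(i)$ for all $i$, then $J_k(v_k,w)\le\rho$.
\item Let $\sigma_k\in\cA_k$ and $G:=E_i^{\sigma_k,w}\int_0^\infty Z_k^\rho(t)\,dt<\infty$. Then there is a $(\rho,w)$-excessive $m$ with $\|m\|=G$ and $|m_i|\ge(\rho+\bar\pi_i)^{-1}$.
\item For all $i\in S$ and $\sigma_k\in\cA_k$ we have $J_k(i,\sigma_k,w)\ge\rho_k^*(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Put $A=A_{k,n}(v_k,w)$. By \eqref{exc}, the row vector $\mu=(|m_i|)_{i\in\cD_n}$ satisfies $\mu(A-\rho)\le0$. The matrix $e^{t(A-\rho)}$ is nonnegative, so $\mu e^{t(A-\rho)}\mathbf1$ is nonincreasing in $t$. By \eqref{FK},
\[
|m_i|\,E_i^{v_k,w}[Z_k^\rho(t);\,t<\tau_n]\le\|m\|.
\]
Take $i$ with $|m_i|>0$ and let $n\to\infty$.

(2) Define
\[
m_j(B)=E_i^{\sigma_k,w}\int_0^\infty Z_k^\rho(t)I_{\{Y(t)=j\}}\,\sigma_k(t)(B)\,dt .
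\]
Then $\|m\|=G$. The first sojourn alone gives $|m_i|\ge(\rho+\bar\pi_i)^{-1}$. Write $\sigma=(\sigma_k,w)$ and $Z=Z_k^\rho$. For $n\ge i\vee j$, formula \eqref{dynkin} with $f=I_{\{j\}}$ gives
\begin{multline*}
E_i^\sigma\int_0^{t\wedge\tau_n}Z(s)I_{\{Y(s)\ne j\}}\pi_{Y(s)j}(\sigma(s))\,ds\\
\le E_i^\sigma[Z(t)]+E_i^\sigma\int_0^{t\wedge\tau_n}Z(s)I_{\{Y(s)=j\}}\big[\rho-\pi_{jj}(\sigma(s))-c_k(j,\sigma(s))\big]ds .
\end{multline*}
Let $n\to\infty$, and then let $t\to\infty$ along a sequence on which $E_i^\sigma[Z(t)]\to0$. Monotone convergence on the left and dominated convergence on the right give \eqref{exc}.

(3) If $\rho>J_k(i,\sigma_k,w)$, then $G<\infty$. So $\rho_k^*(w)\le\rho$ by (2) and (1).
\end{proof}

The next lemma is the only place where stabilizability and transversality are used.

\begin{lemma}\label{L4}
Suppose that Assumption \ref{A2} holds. Let $w^0\in\cS_{-k}$ and $\rho>\rho_k^*(w^0)$. There are a neighbourhood $O$ of $w^0$ and $M<\infty$ such that for every $w\in O$ there is a $(\rho,w)$-excessive $m$ with
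\[
\|m\|\le M,\qquad|m_0|\ge(\rho+\bar\pi_0)^{-1}.
\]
Moreover, $\rho_k^*$ is bounded and upper semicontinuous.
\end{lemma}

\begin{proof}
We drop the index $k$ from $W_k$, $\cK_k$ and $\beta_k$, write $Z=Z_k^\rho$, and enlarge $\cK$ so that $0\in\cK$. For each $w$, Assumption \ref{A2}(ii) gives $s^w\in\cS_k$ with $\cL_k^{s^w,w}W\le\beta W$ outside $\cK$. By Assumption \ref{A2}(i), $\cL_k^{s^w,w}W\le C W$ on all of $S$, with $C$ independent of $w$. So $\rho_k^*\le C$ by \eqref{super}.

Let $\hat\tau\ge0$ be the first time at which $Y\in\cK$. Since $\rho>\beta$ and $W\ge1$, Dynkin's formula and Fatou's lemma give
\begin{equation}\label{back}
E_j^{s^w,w}\Big[Z(\hat\tau)I_{\{\hat\tau<\infty\}}+(\rho-\beta)\int_0^{\hat\tau}Z(t)\,dt\Big]\le W(j),\qquad j\in S.
\end{equation}

Choose $v_k\in\cS_k$ with $J_k(v_k,w^0)<\rho$. By transversality, for each $i\in\cK$ there is a time $\zeta_i=t_i\wedge\tau_{n_i}$, with $t_i>0$ and $n_i\ge i$, such that
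\begin{equation}\label{half}
E_i^{v_k,w}\big[Z(\zeta_i)W(Y(\zeta_i))\big]<\tfrac12
\end{equation}
for $w=w^0$. With $A=A_{k,n_i}(v_k,w)$, the left side equals
\[
e^{t_i(A-\rho)}W(i)+\int_0^{t_i}e^{s(A-\rho)}b(i)\,ds,
\qquad b(l)=\sum_{j>n_i}\pi_{lj}(v_k(l),w(l))W(j).
\]
By Assumption \ref{A2}(i) this is continuous in $w$. So \eqref{half} holds for all $i\in\cK$ and all $w$ in a neighbourhood $O$ of $w^0$.

Against $w\in O$, let player $k$ play in cycles. In a cycle that starts at $i\in\cK$, she uses $v_k$ for the time $\zeta_i$, and then uses $s^w$ until the process is in $\cK$. The next cycle starts at that moment. Every cycle contains a jump or lasts at least $\min_it_i$, so the cycles do not accumulate. This defines $\sigma_k\in\cA_k$ for plays starting in $\cK$.

By \eqref{back} and \eqref{half}, a cycle multiplies $Z$ by a factor of conditional mean at most $1/2$, where the factor is taken to be $0$ if the cycle never ends. The conditional mean of $\int Z\,dt$ over a cycle, divided by the value of $Z$ at its start, is at most
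\[
M_0=\max_{i\in\cK}\ t_i\exp\Big(t_i\max_{l\le n_i}\max_uc_k(l,u)\Big)+\frac1{2(\rho-\beta)} .
\]
Hence $E_0^{\sigma_k,w}\int_0^\infty Z\,dt\le2M_0$. Lemma \ref{L3}(2) gives the required $m$, with $M=2M_0$. By Lemma \ref{L3}(1), $\rho_k^*\le\rho$ on $O$. This proves upper semicontinuity.
\end{proof}

\begin{thm}\label{T1}
Under Assumptions \ref{A1} and \ref{A2} there is a stationary profile $v^*\in\cS$ that is a Nash equilibrium against all admissible deviations. Its costs $J_k(v^*)$ are finite.
\end{thm}

\begin{proof}
\emph{Step 1.} Let $g_k:\cS_{-k}\to\mathbb R$ be continuous functions with $g_k>\rho_k^*$. We claim that there is $v\in\cS$ with
\begin{equation}\label{claim}
J_k(v)\le g_k(v_{-k})\quad\text{for all }k.
\end{equation}
For each $w^0$, apply Lemma \ref{L4} with some $\rho\in(\rho_k^*(w^0),g_k(w^0))$, and shrink $O$ so that $g_k>\rho$ on it. Finitely many of these neighbourhoods cover $\cS_{-k}$. So there are $M<\infty$ and $a>0$ such that, for all $k$ and $w\in\cS_{-k}$, the set
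\[
\mathcal M_k=\{m=(m_i):\ m_i\text{ is a measure on }U_k(i),\ \|m\|\le M,\ |m_0|\ge a\}
\]
contains a $(g_k(w),w)$-excessive element. In the product of the weak topologies, $\mathcal M_k$ is convex, compact and metrizable.

Define a set-valued map on $\cS\times\prod_k\mathcal M_k$. It assigns to $(v,(m^k)_k)$ all points $(\tilde v,(\tilde m^k)_k)$ such that, for every $k$,
\[
\tilde m^k\text{ is }(g_k(v_{-k}),v_{-k})\text{-excessive},\qquad
m_i^k=|m_i^k|\,\tilde v_k(i)\quad\text{for all }i\in S.
\]
Its values are nonempty and convex. Each integral in \eqref{exc} is jointly continuous in $(\rho,w,m)$, and the terms on the left are nonnegative. So \eqref{exc} passes to limits by Fatou's lemma. The second condition also passes to limits, and therefore the graph is closed.

Fan's theorem \cite{F} states that a set-valued self-map of a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point if it has a closed graph and nonempty convex values. At a fixed point of our map, Lemma \ref{L3}(1) gives \eqref{claim}.

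\emph{Step 2.} The function $\rho_k^*$ is bounded and upper semicontinuous on a metric space. So there are continuous functions $g_k^n>\rho_k^*$ that decrease pointwise to $\rho_k^*$. Let $v^n$ satisfy \eqref{claim} for $(g_k^n)_k$, and pass to a subsequence with $v^n\to v^*$. For each fixed $l$,
\[
\limsup_nJ_k(v^n)\le\lim_ng_k^l(v^n_{-k})=g_k^l(v^*_{-k}).
\]
Hence $\limsup_nJ_k(v^n)\le\rho_k^*(v^*_{-k})$. Lemma \ref{L2} and Lemma \ref{L3}(3) now give
\[
J_k(v^*)\le\rho_k^*(v^*_{-k})\le J_k(i,\sigma_k,v^*_{-k})
\]
for all $i\in S$ and $\sigma_k\in\cA_k$.
\end{proof}

\begin{proposition}\label{P1}
\begin{enumerate}
\item If $W_k$ is bounded, then Assumption \ref{A2}(iii) holds.
\item Suppose that there are $p>1$, $W:S\to[1,\infty)$, $C\ge0$ and a finite set $\cK$ with
\begin{equation}\label{pLyap}
\sum_j\pi_{ij}(u)W(j)+p\,c_k(i,u)W(i)\le CI_{\cK}(i)\quad\text{for all }i,u.
\end{equation}
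Then player $k$ satisfies all of Assumption \ref{A2}, with $W_k=W^{1/p}$ and $\beta_k=0$.
\end{enumerate}
In particular, Theorem \ref{T1} applies under Assumption \ref{A1} and {\rm(G2)(a)}. It applies under Assumption \ref{A1} and {\rm(G2)(b)} if, for some $p>1$ and all $k$, $pc_k\le\ell$ outside a finite set.
\end{proposition}

\begin{proof}
Let $J_k(v)<\rho<\infty$ and $Z=Z_k^\rho$. Note that $\rho>0$.

(1) We have $Z(t\wedge\tau_n)\le e^{C_k(t)}$, which is integrable. So $E_i^v[Z(t\wedge\tau_n)]\to E_i^v[Z(t)]$ as $n\to\infty$. The limit tends to $0$ as $t\to\infty$.

(2) By concavity, $W_k(j)-W_k(i)\le p^{-1}W(i)^{1/p-1}(W(j)-W(i))$. Hence $\cL_k^uW_k\le CI_{\cK}$, which gives $(\mathrm L_k)$ and (ii). For $n\ge i$, H\"older's inequality gives
\[
\sum_{j>n}\pi_{ij}(u)W_k(j)\le\Big(\sum_{j>n}\pi_{ij}(u)\Big)^{1-1/p}\big(C+\bar\pi_iW(i)\big)^{1/p}.
\]
By Dini's theorem the right side tends to $0$ uniformly in $u$. This proves (i).

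By \eqref{pLyap} and Dynkin's formula,
\[
E_i^v[e^{pC_k(t\wedge\tau_n)}W(Y(t\wedge\tau_n))]\le e^{Ct}W(i).
\]
So for fixed $t$ the random variables in (iii) are bounded in $L^p$. As $n\to\infty$, their means converge to $g(t)=E_i^v[Z(t)W_k(Y(t))]$. Finally, \eqref{dynkin} gives
\[
\rho\int_0^\infty g(t)\,dt\le W_k(i)+C\int_0^\infty E_i^v[Z(t)]\,dt<\infty,
\]
so $\inf_{t>0}g(t)=0$.
\end{proof}

\subsection{Nash equilibria in admissible strategies}

We first solve the coupled HJB equations on a finite set.

\begin{lemma}\label{L5}
For each $n$ there are $v^n\in\cS$ and nonzero functions $\psi_k^n\ge0$, vanishing outside $\cD_n$, with the following property. Put $r_k^n=\lambda_{k,n}(v^n)$. Then for all $k$ and $i\in\cD_n$,
\begin{equation}\label{HJB}
r_k^n\psi_k^n(i)=\cL_k^{v^n}\psi_k^n(i)=\min_{\nu\in V_k(i)}\cL_k^{\nu,v^n_{-k}(i)}\psi_k^n(i).
\end{equation}
If $j_k^n$ is a point at which $\psi_k^n$ is largest, then
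\begin{equation}\label{low}
E_{j_k^n}^{\sigma_k,v^n_{-k}}\big[e^{C_k(t)};\,t<\tau_n\big]\ge e^{r_k^nt}\qquad\text{for all }\sigma_k\in\cA_k,\ t\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta$ be the set of probability vectors on $\cD_n$, and let $M=\max_{i\le n}\bar\pi_i$. For $\eta>0$, the matrix $B_k(v)=A_{k,n}(v)+MI+\eta\mathbf1\mathbf1^{\top}$ has positive entries. To $(v,\psi)\in\cS\times\Delta^N$ assign all $(\tilde v,\tilde\psi)\in\cS\times\Delta^N$ such that, for every $k$, the vector $\tilde\psi_k$ is proportional to $B_k(v)\psi_k$, and $\tilde v_k(i)$ minimizes $\nu\mapsto\cL_k^{\nu,v_{-k}(i)}\psi_k(i)$ for $i\in\cD_n$.

This map has nonempty convex values and a closed graph, so it has a fixed point. There $\psi_k$ is the Perron vector of $B_k(v)$. Let $\eta\to0$ along a sequence on which the fixed points converge. Continuity of the Perron eigenvalue gives \eqref{HJB}.

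Inequality \eqref{low} follows from \eqref{dynkin} with $f=\psi_k^n$ and $\rho=r_k^n$, since the integrand is then nonnegative.
\end{proof}

We also need to know that no deviation can make certain events too unlikely.

\begin{lemma}\label{L6}
For $i,j\in S$ and $0<s'<s\le1/2$,
\[
\inf_\sigma P_i^\sigma\big(s'<T_1\le s,\ Y(1)=j\big)>0,
\]
where the infimum is over all admissible profiles.
\end{lemma}

\begin{proof}
Suppose that $l\notin\Gamma\subset S$ and $\sum_{l'\in\Gamma}\pi_{ll'}(u)>0$ for every $u\in U(l)$. By compactness there are a finite $F\subset\Gamma$ and $\delta>0$ with $\sum_{l'\in F}\pi_{ll'}(u)\ge\delta$ for all $u$. Therefore
\begin{equation}\label{jump}
P_l^\sigma\big(a<T_1\le b,\ Y(T_1)\in F\big)\ge\delta(b-a)e^{-\bar\pi_lb}\qquad\text{for all }\sigma\text{ and }0\le a<b.
\end{equation}

Now let $\Gamma$ be the set of states $l$ such that $\inf_\sigma P_l^\sigma(Y\text{ visits }j\text{ by time }t)>0$ for every $t>0$. It contains $j$. By \eqref{jump} and conditioning on the first jump, every $l\notin\Gamma$ must have an action profile under which its rate into $\Gamma$ is zero. Choosing these action profiles makes $S\setminus\Gamma$ closed under a stationary profile. By irreducibility, $\Gamma=S$.

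Irreducibility also gives $\pi_{ii}(u)<0$ for all $u$, so \eqref{jump} holds for $l=i$ and some finite $F$. Let the first jump occur in $(s',s]$ and land in $F$. Let the process then visit $j$ within time $1/2$, and stay there for one unit of time. Each of these three steps has conditional probability bounded below uniformly in $\sigma$.
\end{proof}

\begin{thm}\label{T2}
Under Assumptions \ref{A1} and \ref{A3} there are an admissible profile $\sigma^*$ and values $\rho_k\in[0,\bar\rho_k]$ such that, for all $i\in S$ and all $k$,
\begin{equation}\label{unif}
\lim_{T\to\infty}\frac1T\ln E_i^{\sigma^*}\big[e^{C_k(T)}\big]=\rho_k
=\lim_{T\to\infty}\frac1T\ln\inf_{\sigma_k\in\cA_k}E_i^{\sigma_k,\sigma^*_{-k}}\big[e^{C_k(T)}\big].
\end{equation}
In particular, $\sigma^*$ is a Nash equilibrium. The cost $\rho_k$ is finite if $\bar\rho_k<\infty$, which is the case under $(\mathrm L_k)$.
\end{thm}

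\begin{proof}
\emph{Step 1: the limit profile.} Take $v^n$, $r_k^n$ and $j_k^n$ from Lemma \ref{L5}. By \eqref{low}, $r_k^n\le\bar\rho_k$. Pass to a subsequence along which $v^n\to v$ and $r_k^n\to\rho_k\in[-\infty,\infty]$ for all $k$. For fixed $l$,
\[
\lambda_{k,l}(v)=\lim_n\lambda_{k,l}(v^n)\le\lim_nr_k^n=\rho_k.
\]
Together with Lemma \ref{L1}(2), this gives $0\le\lambda_k(v)\le\rho_k\le\bar\rho_k$. From now on we relabel the subsequence, together with its sets $\cD_n$, exit times and matrices, by $n=1,2,\dots$.

Let $\rho_k<\infty$ and $\delta>0$. Under $(\mathrm M_k)$ we have $c_k^\infty>\rho_k$. So in both cases of Assumption \ref{A3}, Lemma \ref{L1}(3) gives $h=h_{k,\delta}\ge1$ that satisfies \eqref{hint} and $\cL_k^vh\le(\rho_k+\delta)h$.

\emph{Step 2: the cost of playing $v^n$ temporarily.} Let $\sigma^{n,H}$ be the profile that follows $v^n$ up to time $\tau_n\wedge H$ and follows $v$ afterwards. We claim that, if $\rho_k<\infty$, there is a constant $K_{k,n,\delta}$, independent of $H$ and $t$, with
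\begin{equation}\label{detour}
E_j^{\sigma^{n,H}}\big[e^{C_k(t)}\big]\le K_{k,n,\delta}\exp\big\{(\rho_k+\delta)t+(r_k^n-\rho_k)^+(t\wedge H)\big\},\qquad j\in\cD_n .
\end{equation}
Put $\gamma=(r_k^n\vee\rho_k)+\delta$. Let $f=(\gamma-A_{k,n}(v^n))^{-1}\mathbf1\ge0$ on $\cD_n$, and $f=0$ elsewhere. By \eqref{hint}, $\cL_k^{v^n}h$ is finite on $\cD_n$. So for large $M$ the function $\tilde h=h+Mf$ satisfies $\cL_k^{v^n}\tilde h\le\gamma\tilde h$ on $\cD_n$. With $\zeta=\tau_n\wedge H\wedge t$, formula \eqref{dynkin} gives
\[
E_j^{\sigma^{n,H}}\big[Z_k^\gamma(\zeta)h(Y(\zeta))\big]\le\max_{\cD_n}\tilde h=:K_{k,n,\delta}.
\]
By \eqref{super}, the conditional mean of $e^{C_k(t)-C_k(\zeta)}$ given the history up to $\zeta$ is at most $h(Y(\zeta))e^{(\rho_k+\delta)(t-\zeta)}$. These two estimates give \eqref{detour}.

\emph{Step 3: the profile $\sigma^*$.} The initial state $i$ is part of the history, so we may fix it. Choose $1/2\ge s_1>s_2>\cdots\to0$ such that
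\begin{equation}\label{rare}
K_{k,n,1/n}\,E_i^v\big[e^{C_k(1)};\,T_1\le s_n\big]\le2^{-n}\qquad\text{whenever }\rho_k<\infty .
\end{equation}
This is possible because $e^{C_k(1)}$ is integrable for such $k$. By Lemma \ref{L6},
\[
p_n:=\min_k\inf_\sigma P_i^\sigma\big(s_{n+1}<T_1\le s_n,\ Y(1)=j_k^n\big)>0 .
\]
Choose $0<H_1<H_2<\cdots\to\infty$ with $H_n\ge n|\ln p_{n+1}|$. The events
\[
B_n=\{s_{n+1}<T_1\le s_n,\ Y(1)\in\cD_n\}
\]
are disjoint, and every player knows at time $1$ whether they have occurred. Under $\sigma^*$ the players follow $v$ up to time $1$. On $B_n$ they then follow $\sigma^{n,H_n}$, with the clock restarted. If no $B_n$ occurs, they continue with $v$. This profile is admissible.

\emph{Step 4: lower bound.} Let $\sigma_k\in\cA_k$ and $H_n\le t\le H_{n+1}$. Restrict to the event $B_{n+1}\cap\{Y(1)=j_k^{n+1}\}$ and apply \eqref{low} conditionally on the history up to time $1$. This gives
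\[
E_i^{\sigma_k,\sigma^*_{-k}}\big[e^{C_k(1+t)}\big]\ge p_{n+1}e^{r_k^{n+1}t}\ge e^{(r_k^{n+1}-1/n)t}.
\]
So the expression on the right of \eqref{unif} has lower limit at least $\rho_k$. This proves \eqref{unif} when $\rho_k=\infty$.

\emph{Step 5: upper bound.} Let $\rho_k<\infty$ and $\delta>0$. Choose $n_0$ such that $1/n\le\delta$ and $r_k^n\le\rho_k+\delta$ for $n\ge n_0$. We split $E_i^{\sigma^*}[e^{C_k(1+t)}]$ into three parts.
\begin{itemize}
\item The event that no $B_n$ occurs contributes at most $h_{k,\delta}(i)e^{(\rho_k+\delta)(1+t)}$, by \eqref{super}.
\item Each $B_n$ with $n<n_0$ contributes at most a constant times $e^{(\rho_k+\delta)t}$, by \eqref{detour}, since $H_n<\infty$.
\item Each $B_n$ with $n\ge n_0$ contributes at most $2^{-n}e^{(\rho_k+2\delta)t}$. This follows from \eqref{rare} and from \eqref{detour} with $1/n$ in place of $\delta$.
\end{itemize}
So the expression on the left of \eqref{unif} has upper limit at most $\rho_k+2\delta$. Let $\delta\to0$. Since the expression on the right never exceeds the one on the left, \eqref{unif} follows.
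\end{proof}

By Remark \ref{R1}, Theorem \ref{T2} applies under the hypotheses of \cite{GGPP}. When all $\rho_k$ are finite, \eqref{unif} also shows that, for a given initial state and $\varepsilon>0$, no player can gain more than $\varepsilon$ per unit time on any sufficiently long finite horizon.

\section{Examples}

The first example is a version of the shop model of \cite[Section 4]{GGPP} in which stability depends on the players.

\begin{example}
The state is the number of items in stock. It increases by one at rate $b(i,u)>0$ and, for $i\ge1$, decreases by one at rate $d(i,u)>0$. Rates and costs are continuous in $u$, and $b(i,u)\le B(i+1)$ for a constant $B$. Then Assumption \ref{A1} holds. We consider the following conditions, for some constants $\theta_k>0$.
\begin{enumerate}[(I)]
\item For each $k$, $\min_u\big[c_k(i,u)-(e^{\theta_k}-1)^2b(i,u)\big]\to\infty$ as $i\to\infty$.
\item For each $k$ and all large $i$, player $k$ has an action $u_k$ such that, for all $u_{-k}$,
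\[
(e^{\theta_k}-1)\,b(i,u)-(1-e^{-\theta_k})\,d(i,u)+c_k(i,u)\le0 .
\]
\end{enumerate}
\end{example}

\begin{proposition}\label{P2}
\begin{enumerate}
\item Under {\rm(I)} and {\rm(II)} there is a stationary Nash equilibrium with finite costs.
\item If instead the costs are norm-like and $b(i,\cdot)\le d(i,\cdot)$ for large $i$, there is a Nash equilibrium in admissible strategies, possibly with infinite costs.
\end{enumerate}
\end{proposition}

\begin{proof}
In (2) every stationary profile is recurrent and the rates are locally comparable, so Theorem \ref{T2} applies.

For (1), fix $k$ and put $\theta=\theta_k$ and $W(i)=e^{\theta i}$. Condition (I) gives $(\mathrm M_k)$. Assumption \ref{A2}(i) is clear, and (II) gives Assumption \ref{A2}(ii) with $\beta_k=0$. It remains to check transversality.

Let $J=J_k(v)<\rho<\infty$, and write $b_i,d_i,c_i$ for the data under $v$. Define $\mu_0=1$ and $\mu_ib_i=\mu_{i+1}d_{i+1}$. The argument of \eqref{hit} shows that $Y$ is recurrent under $v$, so $\sum_i(\mu_ib_i)^{-1}=\infty$. The matrix $A_n=A_{k,n}(v)$ is self-adjoint in $\ell^2(\mu)$, and its largest eigenvalue is at most $J$. Hence every finitely supported $f$ satisfies
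\begin{equation}\label{form}
\sum_i\mu_i(c_i-J)f(i)^2\le\sum_i\mu_ib_i\big(f(i+1)-f(i)\big)^2 .
\end{equation}
Take $n$ so large that $c_i\ge J$ for $i>n$, and let $n'>n$. Let $f=W$ on $\cD_n$ and $f=0$ from $n'$ on, with decrements proportional to $(\mu_ib_i)^{-1}$ for $n\le i<n'$. The terms with $i\ge n$ on the right of \eqref{form} add up to $W(n)^2/\sum_{n\le i<n'}(\mu_ib_i)^{-1}$. This tends to $0$ as $n'\to\infty$. Therefore
\[
\sum_{i\le n}\mu_iW(i)^2\big[c_i-J-(e^\theta-1)^2b_i\big]\le0\quad\text{for all large }n.
\]
By (I), it follows that $W\in\ell^2(\mu)$. Denote its norm by $\|W\|$.

The matrices $(\rho-A_n)^{-1}$ have norm at most $(\rho-J)^{-1}$ and increase entrywise to a kernel $G$. So $\sum_jG(i,j)W(j)<\infty$. Splitting according to whether $t<\tau_n$, we get
\[
E_i^v\big[Z_k^\rho(t\wedge\tau_n)W(Y(t\wedge\tau_n))\big]
\le\mu_i^{-1/2}e^{-(\rho-J)t}\|W\|+G(i,n)\,b_nW(n+1).
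\]
The last term is at most $Be^\theta(n+1)G(i,n)W(n)$. Its lower limit as $n\to\infty$ is $0$, because $G(i,n)W(n)$ is summable in $n$. This proves transversality, and Theorem \ref{T1} applies.
\end{proof}

For instance, (I) and (II) hold with $e^{\theta_k}=2$ when $U_k(i)=[0,18]$ and
\[
b=2(i+1),\qquad d=(i+1)(1+u_1+\dots+u_N),\qquad c_k=(i+1)(3+u_k/4).
\]
If all players choose $0$, the chain is transient and all costs are infinite. So no blanket Lyapunov function exists.

The second example shows why transversality is needed.

\begin{example}\label{E2}
There are two players. The states are $0$, $*$, and $a_n,a_n',a_n''$ for $n\ge1$. A player has only one action in a state unless a choice is described below.
\begin{itemize}
\item From $0$ the chain jumps to $j\ne0$ at rate $\xi(j)>0$, where $\sum_j\xi(j)=1$. Both costs are $0$.
\item At $*$, player 1 chooses $x\in\{0,1\}$, and the chain jumps to $0$ at rate $3-x$. The costs are $c_1=1$ and $c_2=x$.
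\item At $a_n$ the exit rate is $8^n$, and player 2 chooses $y_n\in\{0,1\}$. If $y_n=0$, the next state is $a_{n+1}$ with probability $1/16$ and $0$ otherwise. If $y_n=1$, it is $a_n'$. Both costs are $n$.
\item The chain jumps from $a_n'$ to $a_n''$, and from $a_n''$ to $*$, at rate $8^n$. In these two states $c_1=8^n-2^n+1$ and $c_2=n+1$.
\end{itemize}
Define three functions by the table
\[
\begin{array}{c|cccc}
 & 0,\ * & a_n & a_n' & a_n''\\ \hline
\tilde W & 1 & 8^n & 8^n & 8^n\\
W & 1 & 8(1+2^{-n})16^n & 4\cdot16^n & 2\cdot4^n\\
\ell & 0 & 4^{n-1} & 8^n-2^{n-1} & 8^n-2^{n-1}
\end{array}
\]
We choose $\xi$ so that
\begin{equation}\label{xi}
\sum_{j\ne0,a_1}\xi(j)\big(W(j)+\tilde W(j)\big)\le\tfrac12 .
\end{equation}
In particular $\xi(a_1)\ge1/2$.
\end{example}

\begin{proposition}\label{P3}
The game of Example \ref{E2} has finite action sets and norm-like costs. It satisfies Assumption \ref{A1}, {\rm(G1)}, {\rm(G2)(b)} and {\rm(G3)}. It has no Nash equilibrium in stationary strategies.
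\end{proposition}

\begin{proof}
\emph{Step 1: the hypotheses.} State $0$ jumps to every other state, and every state leads to $0$. This gives irreducibility and (G3). The drift of $\tilde W$ is finite at $0$ and nonpositive elsewhere, and $\bar\pi_i\le3\tilde W(i)$. This gives (G1).

At $a_n'$ and $a_n''$ the drift of $W$ equals $-\ell W$. At $a_n$ with $y_n=0$ it equals
\[
8^n\big(\tfrac{15}{16}-4\cdot8^n\big)\le-3\cdot64^n\le-\ell(a_n)W(a_n).
\]
With $y_n=1$ it is at most $-\frac12 8^nW(a_n)\le-\ell(a_n)W(a_n)$. Outside $\cK=\{0,*\}$, the functions $\ell-c_k$ are nonnegative and tend to infinity. So (G2)(b) holds.

\emph{Step 2: the costs.} A stationary profile is a pair $v=(x,y)$, where $x,y_1,y_2,\ldots\in[0,1]$ now denote the probabilities of action $1$. Let $\tau$ be the hitting time of $0$. For $\rho\ge0$ put
\[
\psi_k(j)=E_j^v[Z_k^\rho(\tau)],\qquad\Phi_k(\rho,v)=\frac1{1+\rho}\sum_{j\ne0}\xi(j)\psi_k(j).
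\]
A sojourn with exit rate $q$ and cost $c$ contributes the factor $q/(q+\rho-c)$. The value $\psi_k(j)$ is the mean of the product of these factors along the path from $j$ to $0$.

Since $c_k\le\ell$ outside $\cK$, we have $\psi_k\le(1\vee\psi_k(*))W\le2W$. So $\Phi_k(\cdot,v)$ is finite, continuous and strictly decreasing. It exceeds $1$ at $\rho=0$ and tends to $0$ at infinity. Let $r>0$ be the solution of $\Phi_k(r,v)=1$. We claim that $J_k(v)=r$.

For $\rho=r$ we have $\cL_k^v\psi_k=r\psi_k$. Hence $\lambda_k(v)\le r$, and $J_k(v)\le r$ by Lemma \ref{L1}(3). Conversely, decomposing the path at its returns to $0$ gives
\[
\int_0^\infty E_0^v[Z_k^r(t);\,Y(t)=0]\,dt=\frac1{1+r}\sum_{l\ge0}\Phi_k(r,v)^l=\infty .
\]
So $J_k(v)\ge r$.

\emph{Step 3: estimates at $\rho=1$.} The factor at $a_n$ is $(1-(n-1)8^{-n})^{-1}\ge1$. Since $\sum_n(n-1)8^{-n}=1/49$, the product of all these factors is at most $49/48$.

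For player 2, the factors at $a_n'$ and $a_n''$ are at most $8/7$, and the factor at $*$ is at most $1$. So $\psi_2\le4/3$ and $\Phi_2(1,v)\le2/3$. Thus
\begin{equation}\label{J2}
0<J_2(v)<1\quad\text{for all }v.
\end{equation}
For player 1, the factors at $a_n'$ and $a_n''$ equal $4^n$, and the factor at $*$ equals $1$. If $y\equiv0$, then \eqref{xi} gives $\Phi_1(1,v)\le\frac12(\frac{49}{48}+\frac12)<1$. If some $y_m=1$, then
\[
\psi_1(a_1)\ge\sum_n16^{-(n-1)}\,y_n\prod_{l<n}(1-y_l)\cdot16^n=16,
\]
and so $\Phi_1(1,v)\ge4$. Thus, for every $x$,
\begin{equation}\label{J1}
J_1(x,y)<1\ \text{ if }y\equiv0,\qquad J_1(x,y)>1\ \text{ if some }y_m=1 .
\end{equation}

\emph{Step 4: there is no equilibrium.} Suppose that $v=(x,y)$ is an equilibrium. Put $r_k=J_k(v)$, and evaluate $\psi_k$ at $\rho=r_k$ from now on. Since $\xi>0$, Step 2 shows that player $k$ has no stationary deviation that lowers $\psi_k$ at some state and raises it at none.

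Every value of $\psi_1$ is a nondecreasing function of $\psi_1(*)=(3-x)/(2-x+r_1)$. Hence
\begin{equation}\label{x}
x=1\ \text{ if }r_1>1,\qquad x=0\ \text{ if }r_1<1 .
\end{equation}
For player 2 put
\[
z=\frac{3-x}{3-2x+r_2},\qquad\alpha_n=\frac{8^n}{8^n+r_2-n},\qquad f_n=\Big(\frac{8^n}{8^n+r_2-n-1}\Big)^2 .
\]
The sequence $\psi_n^y=\psi_2(a_n)$ is bounded and satisfies
\begin{equation}\label{rec}
\psi_n^y=\alpha_n\Big[y_nf_nz+(1-y_n)\frac{15+\psi_{n+1}^y}{16}\Big].
\end{equation}
By \eqref{J2}, we have $1\le\alpha_n\le(1-n8^{-n})^{-1}\le8/7$ and $f_n>(1-n8^{-n})^{-2}$. Also $f_n\to1$, and $z\ge1$ if and only if $x\ge r_2$.

Suppose first that $x\ge r_2$. Let $\psi^0$ be the sequence obtained by replacing $y$ with $0$, at the same $\rho=r_2$. Since $\sum_{l>n}l8^{-l}\le n8^{-n}/3$,
\[
\psi_{n+1}^0\le\prod_{l>n}\alpha_l\le(1-n8^{-n}/3)^{-1}<f_n .
\]
So $e_n:=f_nz-(15+\psi_{n+1}^0)/16>0$. The bounded sequence $\Delta_n=\psi_n^y-\psi_n^0$ satisfies
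\[
\Delta_n=\alpha_n\big[y_ne_n+(1-y_n)\Delta_{n+1}/16\big].
\]
Iterating gives $\Delta_n\ge0$, with strict inequality where $y_n>0$. As $v$ is an equilibrium, $y\equiv0$. Then \eqref{J1} and \eqref{x} give $x=0<r_2$, a contradiction.

Suppose next that $x<r_2$. Then $z<1$ and all other factors are at least $1$, so $\psi_n^y\ge z$ for all $n$. For large $m$,
\[
f_mz<(15+z)/16\le(15+\psi_{m+1}^y)/16 .
\]
If $y_m<1$, then by \eqref{rec} raising $y_m$ to $1$ lowers $\psi_2(a_m)$ and raises no value of $\psi_2$. So $y_m=1$. Then \eqref{J1} and \eqref{x} give $x=1>r_2$, again a contradiction.
\end{proof}

\begin{remark}
This game satisfies every part of Assumption \ref{A2} except (iii), so (iii) cannot be dropped from Theorem \ref{T1}. It also satisfies Assumption \ref{A3}, so the equilibrium of Theorem \ref{T2} cannot in general be taken stationary.

The step of \cite{GGPP} that fails is the continuity statement in its Lemma 3.3. Let $y^m$ use action $1$ at $a_m$ only. Then $y^m\to0$, but $\rho_1^*(y^m)\ge1>\rho_1^*(0)$ by \eqref{J1}. The cause is that the chain with rates $\pi_{ij}W(j)/W(i)$ can run through $a_1,a_2,\dots$ in finite time. The connection between such explosions and the failure of Dynkin's formula for $W$ is studied by Spieksma \cite{Sp}.
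\end{remark}

The last example shows that local comparability cannot be dropped from Assumption \ref{A3}.

\begin{example}\label{E3}
There are two players. The states are $0$ and the pairs $(z,n)$ with $z\in\{0,1\}^2$ and $n\ge1$. We read $(z,0)$ as $0$. The players act only at $0$, where player 1 chooses $x\in\{0,1\}$ and player 2 chooses $y\in\{0,1\}$. For $u=(x,y)$ the nonzero jump rates are
\[
\pi_{0,(z,n)}(u)=\tfrac16\big(8^{-n}+2^{-n}n^{-2}I_{\{z=u\}}\big),\qquad\pi_{(z,n),(z,n-1)}=8 .
\]
The costs are $c_k(0)=0$ and $c_k(z,n)=4+l_k(z)$, where $(l_1,l_2)$ is given by
\[
\begin{array}{c|cc}
 & y=0 & y=1\\ \hline
x=0 & (2,2) & (2,3)\\
x=1 & (1,2) & (3,1)
\end{array}
\]
\end{example}

\begin{proposition}\label{P4}
The game of Example \ref{E3} has bounded rates and costs. It satisfies Assumption \ref{A1}, $(\mathrm M_1)$ and $(\mathrm M_2)$, and it is recurrent under every stationary profile. For $\varepsilon<1$ it has no $\varepsilon$-Nash equilibrium in admissible strategies.
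\end{proposition}

\begin{proof}
Assumption \ref{A1} and recurrence are clear. Start the process at $0$. Say that a profile $\sigma$ \emph{uses} an action, or a pair of actions, if it gives it positive weight on a subset of $\{(t,\omega):Y(t-)=0\}$ of positive $dt\otimes P_0^\sigma$ measure.

All rates out of $0$ are positive under all actions. So, for each $m$, the laws of the first $m$ jumps under any two profiles are equivalent. Hence whether a player uses an action does not depend on the other player's strategy. We need two bounds.

\emph{(a) If $L\in\{1,2\}$ and $\sigma$ uses only pairs with $l_k\le L$, then $J_k(0,\sigma)\le L$.} Put $h(0)=1$. Put $h(z,n)=2^n$ if $l_k(z)\le L$, and $h(z,n)=4^n$ otherwise. At $(z,n)$, the ratio $\cL_kh/h$ equals $l_k(z)$ in the first case and $l_k(z)-2$ in the second. Both are at most $L$. For a pair $u$ with $l_k(u)\le L$,
\[
\cL_k^uh(0)\le\tfrac16\Big(4\sum_n2^{-n}+\sum_nn^{-2}\Big)\le1 .
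\]
Now apply \eqref{super}.

\emph{(b) If $\sigma$ uses the pair $z$, then $J_k(0,\sigma)\ge l_k(z)$.} There are $m$ and $t_0$ such that
\[
a:=\tfrac16E_0^\sigma\int_0^{t_0}I_{\{T_{m-1}<t\le T_m,\ Y(t-)=0\}}\,\sigma(t)(z)\,dt>0 .
\]
Then $P_0^\sigma(T_m\le t_0,\ Y(T_m)=(z,n))\ge a2^{-n}n^{-2}$ for all $n$. Consider the event that exactly $n-1$ jumps occur in the following $t$ units of time. It gives
\[
E_0^\sigma\big[e^{C_k(t_0+t)}\big]\ge\frac{a}{2^nn^2}\,e^{(4+l_k(z))t}\,e^{-8t}\frac{(8t)^{n-1}}{(n-1)!}
=\frac a{2n^2}\,e^{l_k(z)t}\,e^{-4t}\frac{(4t)^{n-1}}{(n-1)!}.
\]
For $n=\lfloor4t\rfloor+1$, Stirling's formula shows that the right side is $e^{l_k(z)t+o(t)}$. This proves (b).

By (a), each player guarantees a cost of at most $2$ by always choosing $0$. So $\bar\rho_k\le2<5\le c_k^\infty$, and $(\mathrm M_k)$ holds.

Let $\sigma$ be an $\varepsilon$-Nash equilibrium with $\varepsilon<1$. Both costs are then less than $3$. By (b), neither $(0,1)$ nor $(1,1)$ is used, so player 2 does not use $y=1$. By (a), player 1 can obtain at most $1$ by always choosing $x=1$. Hence $J_1(0,\sigma)<2$, and by (b) the pair $(0,0)$ is not used. So only $(1,0)$ is used, and $J_2(0,\sigma)\ge2$. But player 1 does not use $x=0$, so by (a) player 2 can obtain at most $1$ by always choosing $y=1$. This contradicts $\varepsilon<1$.
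\end{proof}

\end{document}
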